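# The Evaluation Cost of Weakness: Optimal Rates for Scoring Event Detectors with Weak Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Event detectors are often evaluated against presence or absence labels of data segments. We ask whether such labels reveal the true frame-level error of a detector when the annotator must hear a fraction $\gamma$ of an event to notice it. With fixed-length segments they do not, whatever the segment length and however large the corpus. If the segment length is drawn at random for each recording, an explicit signed weighting of the labels removes the bias. We then determine the optimal accuracy of evaluation from $n$ recordings with well-separated events when no audio is heard twice. It is of order $\sqrt{\log n/n}$ for $\gamma<1/2$ and of order $n^{-1/3}$ for $\gamma\ge1/2$. Three passes give the faster rate for every $\gamma$, and no fixed number of passes removes the logarithm. Non-adaptive methods attain these rates, and the lower bounds also hold for methods that adapt to earlier labels.

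## 1 Introduction

An evaluation set is labeled once and then used to score models that did not exist when it was made. For events in time, the labels are often weak: an annotator listens to a segment and reports whether the target class occurs in it. The models are expected to find onsets and offsets, which these labels do not record.

Martinsson et al. (2025) analyze this mismatch for an annotator who reports presence when the segment covers at least a fraction $\gamma$ of an event. They compare fixed-length segments (FIX) with an oracle that cuts at the true boundaries (ORC). For $\gamma=1/2$, the expected accuracy of FIX labels around an isolated event is at most about $0.76$. They point out that a model scored against these labels is rewarded for imitating their errors.

Accurate labels and accurate evaluation are different goals, however. A score is an average over many recordings, and it may be recoverable even if no single recording is labeled well. We therefore ask: *how accurately can a weakly labeled corpus measure the true error of a detector, and how should it be segmented for that purpose?* The table gives the answer for recordings with well-separated events.

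| Labeling method | $0<\gamma<1/2$ | $1/2\le\gamma<1$ |
|---|---|---|
| FIX, any segment length | $1$ | $1$ |
| Best method with one pass | $\sqrt{\log n/n}$ | $n^{-1/3}$ |
| Best method with $k\ge3$ passes | $\sqrt{\log n/n}$ | $\sqrt{\log n/n}$ |
| ORC | $n^{-1/2}$ | $n^{-1/2}$ |

*Table 1: The order of the optimal worst-case evaluation error from $n$ recordings. Each entry is both an upper and a lower bound.*

The contributions are:

- A proof that no correction of FIX labels gives consistent evaluation, and an explicit unbiased correction for segments of random length.
- The optimal rates in Table 1, including the transition at $\gamma=1/2$.
- A one-pass method with rate $n^{-1/3}$ for arbitrarily close events when $\gamma\le1/2$, and a matching lower bound when event lengths vary enough.

## 2 Problem Setting

### 2.1 The Assumed Data Distribution

We scale time so that recordings have length $1$, and fix $0<d_-<d_+<1$. An event is an interval $e=(a,b)\subset[0,1]$ with length $d\in[d_-,d_+]$. A recording $E$ is a possibly empty union of events with disjoint closures. It is *sparse* if consecutive events are at least $2d_+$ apart. Recordings are sparse unless we say otherwise.

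The output of a detector is a union $D\subset[0,1]$ of at most $J$ intervals, where $J\ge1$. The pairs $(E_1,D_1),\dots,(E_n,D_n)$ are independent with a common unknown law $P$. We assume nothing else about $P$.

### 2.2 The Assumed Annotator Model

The presence criterion $\gamma\in(0,1)$ is known, as are $d_\pm$. A query segment $q=(x,y)$ *detects* $e$ if $|e\cap q|\ge\gamma d$. Its label $L(x,y)$ is $1$ if it detects some event, and $0$ otherwise. Parts of a query outside $[0,1]$ are ignored, and an empty query has label $0$.

For an event $e=(a,b)$, put

$$w=\gamma d,\qquad u=a+w,\qquad v=b-w.$$

Expanding $\min(b,y)-\max(a,x)\ge w$ shows that

$$(x,y)\text{ detects }e\iff x\le v,\quad y\ge u,\quad y-x\ge w.\tag{1}$$

We identify events with points $(u,w)$. With $\beta=(1-\gamma)/\gamma$, we have $a=u-w$, $v=u+(\beta-1)w$ and $b=u+\beta w$. We also write $w_\pm=\gamma d_\pm$.

### 2.3 Evaluation Error

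**Definition 1.** A *labeling method* makes finitely many queries. Each query may depend on a random seed and on all earlier labels from all recordings, but on nothing else. The method uses *$k$ passes* if every instant of every recording lies in at most $k$ queries.

The detector outputs become available after labeling. An estimator $\hat\theta$ uses the seed, the queries, their labels and $D_1,\dots,D_n$ to estimate the expected misclassified time

$$\theta(P)=\mathbb E\,|E\,\triangle\,D|.$$

**Definition 2.** The *evaluation error* of a labeling method is $\inf_{\hat\theta}\sup_P\mathbb E|\hat\theta-\theta(P)|$. Its infimum over methods with $k$ passes is $\mathrm{Err}_k(n)$.

The positive constants $c$ and $C$ may change between lines and depend only on $\gamma,d_-,d_+,J,k$. The notation $f\asymp g$ means $cg\le f\le Cg$ for all sufficiently large $n$.

## 3 The Evaluation Error of ORC and FIX Weak Labeling

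ORC uses the true boundaries, so it is a reference rather than a method in the sense of Definition 1. It returns each $E_i$, and the sample mean has error at most $n^{-1/2}$. This order is optimal, since estimating a Bernoulli mean is a special case.

FIX cuts all recordings into consecutive segments of a common length $d_q$. We allow $d_q$ to depend on $n$, and we allow each recording to have its own grid offset, chosen independently of the data.

**Theorem 1.** The evaluation error of FIX is at least $c$, for every $n$, every $d_q$ and every choice of offsets. This holds even if each recording contains exactly one event and the detector always outputs the same interval.

*Proof.* Appendix A.1 constructs two event distributions with identically distributed labels and different values of $\theta$. ∎

## 4 The Evaluation Error of Randomized Weak Labeling

We first remove the bias of FIX by randomizing its segment length. We then give the optimal rates, and finally consider events that are close together.

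### 4.1 The RAND Weak Labeling Method

For each recording independently, RAND draws a length $\ell$. With probability $1/2$ it takes $\ell=w_+$, and otherwise it draws $\ell$ uniformly from $[w_-,w_+)$. It then applies FIX with length $\ell$ and a uniform offset. This uses one pass and a bounded number of labels per recording.

**Theorem 2.** Let $F$ be smooth and supported in $[-3,4]$. There are explicit weights $W_F(q)$ such that, for every sparse recording $E$, the sum $Z=\sum_qW_F(q)L(q)$ over the RAND segments satisfies

$$\mathbb EZ=\int_EF'(t)\,dt,\qquad \mathbb EZ^2\le C\|F''\|_2^2.\tag{2}$$

*Proof.* Appendix A.2 gives the weights and integrates them over the region (1). ∎

For example, a detector with a smooth score $p(t)\in[0,1]$ has squared loss $\int_0^1p^2+\int_E(1-2p)$. Taking $F'=1-2p$ on $[0,1]$ gives an unbiased estimate of this frame-level loss. For binary outputs $F'$ has jumps and must be smoothed, and this creates the trade-off between bias and variance behind the following rates.

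### 4.2 The Optimal Evaluation Error

**Theorem 3.** With one pass,

$$\mathrm{Err}_1(n)\asymp\begin{cases}\sqrt{\log n/n},&0<\gamma<1/2,\\[2pt] n^{-1/3},&1/2\le\gamma<1.\end{cases}$$

Both rates are attained without adaptivity, and RAND attains the second.

*Proof.* The upper bounds are proved in Appendix A.3 and the lower bounds in Appendix A.4. ∎

**Theorem 4.** For every fixed $k\ge3$ and every $\gamma\in(0,1)$,

$$\mathrm{Err}_k(n)\asymp\sqrt{\log n/n}.$$

This rate is attained without adaptivity.

*Proof.* This is proved together with Theorem 3 in Appendices A.3 and A.4. ∎

The transition has a simple cause. When $\gamma<1/2$, one event can make two disjoint segments positive. We may guess an event at random and query its beginning and its end. Usually the guess fails, but two positive labels locate the event very precisely. These rare precise observations suffice for estimating an average.

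When $\gamma\ge1/2$, an event in general position makes at most one segment of a pass positive, and such observations are unavailable. The logarithm arises because we do not know the time scale of the detector's boundary errors, and the corpus must be shared among the possible scales.

### 4.3 Events That Are Close Together

Let $\mathrm{Err}^{\mathrm{all}}_1(n)$ be the optimal one-pass error when recordings need not be sparse.

**Theorem 5.** If $\gamma\le1/2$, then $\mathrm{Err}^{\mathrm{all}}_1(n)\le Cn^{-1/3}$. If also $\gamma=1/2$ or $\gamma d_+>3d_-$, then $\mathrm{Err}^{\mathrm{all}}_1(n)\asymp n^{-1/3}$.

*Proof.* Appendix A.5 uses products of labels to isolate successive events. For the lower bound, short events imitate the label patterns of a long event. ∎

## 5 Related Work

### 5.1 Weak Labels for Events in Time

The annotator model, FIX and ORC are due to Martinsson et al. (2024, 2025). The first of these papers uses a model of the audio to place the segments. The second, which is the closest work to this one, derives the expected label accuracy of FIX and its best segment length. Martín-Morató et al. (2021) reconstruct strong labels from overlapping segments and measure how reconstruction errors change detector scores. These works aim at good labels for each recording. They do not give unbiased scores or limits on the accuracy of evaluation.

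### 5.2 Evaluation with Imperfect Labels

Signed corrections that make a loss unbiased are known for class label noise (Natarajan et al., 2013). Peng and Zhang (2019) give such a correction for multiple-instance learning, using the class prior and treating instances in negative bags as negative. Here a negative segment can lie entirely inside an event. Polo et al. (2024) estimate bounds on performance under programmatic weak supervision, where the performance is not identified. We obtain identification through the choice of segments.

### 5.3 Censored Observations

By (1), the labels resemble bivariate current status data, for which Groeneboom (2013) studies cube-root estimation of the distribution function. Jewell et al. (2005) show that a common monitoring time identifies only the marginals and the diagonal of that function. The obstruction in Theorem 1 is of the same kind.

Our proofs use inverse probability weighting (Horvitz and Thompson, 1952), random selection of a resolution level (Rhee and Glynn, 2015), and the two-point method (Tsybakov, 2009). The inversion formula, the query designs and the information bounds over all labeling methods are what we add to these tools.

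## 6 Discussion

### Implications for Annotation and Evaluation

Choosing one segment length to maximize label accuracy does not make a corpus suitable for frame-level evaluation. Varying the length at random does, without replaying any audio. For $\gamma\ge1/2$, precision $\varepsilon$ then requires of order $\varepsilon^{-3}$ recordings, and no one-pass method does better. With three passes, order $\varepsilon^{-2}\log(1/\varepsilon)$ is necessary and sufficient. Thus replaying audio improves the rate, while reacting to earlier labels does not.

### Limitations and Future Directions

The annotator is deterministic and $\gamma$ is known. The lower bounds do not cover methods that inspect the audio or the detector before choosing segments. The results are asymptotic and have not been tested on annotation data. Their constants can be large, especially in Theorem 5.

We have not determined the optimal rate for two passes when $\gamma\ge1/2$, or for one pass with arbitrarily close events when $\gamma>1/2$.

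## 7 Conclusions

Weak labels can measure the frame-level error of a detector to any precision, although each recording receives only a bounded number of labels. A common fixed segment length prevents this, and random segment lengths make it possible. For well-separated events, one pass comes within a logarithmic factor of the oracle exactly when the annotator can recognize an event from less than half of it.

## A Appendix

### A.1 Proof of Theorem 1

Suppose first that $\gamma\ne1/2$. The pair $(u,v)$ then determines the event, with midpoint $(u+v)/2$ and length $(v-u)/(1-2\gamma)$.

If $d_q\ge w_-$, call a length $d$ *exceptional* when $\gamma d=d_q$ or $(1-2\gamma)d\in d_q\mathbb Z$. There are at most $C$ such lengths in $[d_-,d_+]$. If $d_q<w_-$, all labels are $0$ and we call no length exceptional. Choose $d_0\in(d_-,d_+)$ at distance at least $c$ from $d_\pm$ and from the exceptional lengths. Let $D$ be the event with midpoint $1/2$ and length $d_0$, and let $(u_0,v_0)$ be its coordinates.

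For a sufficiently small constant $r>0$, let $P_0$ be uniform on the two events $(u_0,v_0)\pm(r,r)$. Let $P_1$ be uniform on the two events $(u_0,v_0)\pm(r,-r)$.

When $d_q\ge w_-$, the four events agree on whether $w\le d_q$. No grid has a cut in both $[u_0-r,u_0+r]$ and $[v_0-r,v_0+r]$, since $v_0-u_0$ is more than $2r$ from $d_q\mathbb Z$. By (1), for each offset the labels depend only on $u$ or only on $v$. Each of these has the same marginal under $P_0$ and $P_1$. So the observed data have the same law, for every $d_q$.

The events of $P_0$ are shifts of $D$ by $\pm r$, and those of $P_1$ are concentric with $D$. Therefore

$$\theta(P_0)=2r,\qquad \theta(P_1)=\frac{2r}{|1-2\gamma|}.$$

Every estimator has expected error at least half the difference under one of the two laws.

If $\gamma=1/2$, the labels depend only on the midpoint and on whether $d\le2d_q$. Take two concentric events on the same side of this threshold whose lengths differ by at least $c$, and let $D$ be one of them. ∎

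### A.2 Proof of Theorem 2

We construct an estimator of $\sum_eF(b)$. Reflecting time by $t\mapsto1-t$ preserves the law of the RAND segments and gives an estimator of $\sum_eF(a)$ from the same labels. Their difference estimates $\int_EF'$.

**1. Two auxiliary functions.** Set $\alpha_1=\zeta_0=1$, and for $j\ge1$ define

$$\alpha_{j+1}=\frac{j\beta}{j\beta+1}\alpha_j,\qquad \zeta_j=\frac{j\beta-1}{j\beta}\zeta_{j-1},\qquad \lambda_j=\alpha_j-\alpha_{j+1}-\sum_{i=1}^{j-1}(\zeta_i-\zeta_{i-1})\lambda_{j-i}.$$

For $\ell\ge w_-$, put

$$\begin{aligned}
G(x)&=\sum_{j\ge1}\lambda_jF(x+(j\beta+1)w_+),\\
U(y,\ell)&=\sum_{j\ge1}\alpha_jF(y+j\beta\ell)+\sum_{j\ge1}\zeta_{j-1}G(y+(j\beta-1)\ell),\\
V(x,\ell)&=\sum_{j\ge1}\alpha_{j+1}F(x+(j\beta+1)\ell)+\sum_{j\ge0}\zeta_jG(x+j\beta\ell).
\end{aligned}$$

The sums are locally finite because $F$ vanishes beyond $4$. Write $\partial_1,\partial_2$ for the partial derivatives in the two arguments. We claim that

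$$U(u,w)-V(v,w)=F(b),\qquad \partial_2V(x,\ell)=(\partial_2U)(x+\ell,\ell),\qquad V(x,w_+)=U(x+w_+,w_+).\tag{3}$$

For the first identity, substitute $u=a+w$ and $v=a+\beta w$. Every term cancels except $\alpha_1F(a+(1+\beta)w)=F(b)$. The second holds term by term, by the recurrences for $\alpha_j$ and $\zeta_j$. In the third, the left side minus the right side is

$$\sum_{j\ge1}(\alpha_{j+1}-\alpha_j)F(x+(j\beta+1)w_+)+G(x)+\sum_{i\ge1}(\zeta_i-\zeta_{i-1})G(x+i\beta w_+),$$

which vanishes by the recurrence for $\lambda_j$.

**2. The inversion formula.** By (1), the query $(y-\ell,y)$ detects $e$ exactly when $\ell\ge w$ and $u\le y\le v+\ell$. Here $v+\ell-u\ge\beta w>0$. From (3),

$$\begin{aligned}
\int_w^{w_+}\!\!\int_u^{v+\ell}\partial_1\partial_2U\,dy\,d\ell
&=\int_w^{w_+}\big[\partial_2V(v,\ell)-\partial_2U(u,\ell)\big]\,d\ell\\
&=F(b)+V(v,w_+)-U(u,w_+)\\
&=F(b)+\int_u^{v+w_+}\partial_1U(y,w_+)\,dy.
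\end{aligned}$$

A RAND segment meets at most one event of a sparse recording. Summing over events therefore gives

$$\sum_eF(b)=\int_{w_-}^{w_+}\!\!\int L(y-\ell,y)\,\partial_1\partial_2U(y,\ell)\,dy\,d\ell-\int L(y-w_+,y)\,\partial_1U(y,w_+)\,dy.\tag{4}$$

**3. The weights.** Give the segment $(y-\ell,y)$ the weight

$$\begin{cases}2(w_+-w_-)\,\ell\,\partial_1\partial_2U(y,\ell),&\ell<w_+,\\ -2w_+\,\partial_1U(y,w_+),&\ell=w_+.\end{cases}$$

A grid with spacing $\ell$ and uniform offset satisfies $\mathbb E[\ell\sum_yg(y)]=\int g$. The weighted sum of labels thus has expectation (4).

Only the boundedly many segments with $y\in[0,2]$ can be positive. On this range, $U$ is a sum of at most $C$ terms $\kappa F(y+\kappa'\ell+\kappa'')$ with bounded constants $\kappa,\kappa',\kappa''$. By Cauchy–Schwarz, the second moment is at most $C(\|F'\|_2^2+\|F''\|_2^2)$. Finally, $\|F'\|_2\le C\|F''\|_2$ because $F$ is supported in $[-3,4]$. ∎

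### A.3 Upper Bounds in Theorems 3 and 4

**1. Reduction to one time point.** The loss $|E\triangle D|=|D|+|E|-2|E\cap D|$ equals $|D|$ plus a linear combination of at most $2J+1$ quantities

$$|E\cap(s,1)|=\sum_e\big[(b-s)_+-(a-s)_+\big],\qquad s\in[0,1].\tag{5}$$

The points $s$ and the coefficients are determined by $D$, and the coefficients have absolute value at most $2$.

Suppose that one random design, which does not depend on $s$, gives estimators of (5) with bias at most $\varepsilon$ and second moment at most $M\ge1$, for every fixed $E$ and $s$. Applying it independently to the recordings and averaging gives evaluation error at most

$$C\big(\varepsilon+\sqrt{M/n}\big).\tag{6}$$

Take a smooth $\omega\ge0$, supported in $[1/2,2]$, with $\sum_{m\in\mathbb Z}\omega(2^mt)=1$ for $t>0$. Put $\psi(t)=t\omega(t)$ and

$$\rho_N(t)=\sum_{m=0}^N2^{-m}\psi(2^mt).$$

Then $|\rho_N(t)-t_+|\le2^{-N}$ for $t\le1$, and $\|\rho_N''\|_2^2\le C2^N$.

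**2. The cube-root rate.** Apply (2) with $F=\rho_N(\cdot-s)$. This gives $\varepsilon\le C2^{-N}$ and $M\le C2^N$. Choosing $2^N\asymp n^{1/3}$ in (6) shows that RAND has error at most $Cn^{-1/3}$.

**3. Testing a guessed event.** Let $p=(u_p,w_p)$ lie in $\Pi=[0,2]\times[w_-,2w_+]$, and define $a_p,v_p,b_p$ as for an event. Let $0<\eta\le\eta_0$, where $\eta_0$ is a small constant. For an event $e$, write $(\sigma,\tau)=(u_p-u,\,w_p-w)$. Each family of queries below lies in an interval of length at most $2d_+$, so it meets at most one event.

*One pass, $\gamma<1/2$.* Query $(a_p,u_p)$ and $(v_p-\eta,b_p)$. These are disjoint if $\eta_0\le(\beta-1)w_-$. By (1), both detect $e$ exactly when $u\le u_p$, $w\le w_p$ and $v\ge v_p-\eta$. This is the condition

$$\sigma\ge0,\qquad\tau\ge0,\qquad\sigma+(\beta-1)\tau\le\eta.$$

*Three passes, any $\gamma$.* Query $(a_p,u_p)$, $(a_p-\eta,u_p-\eta)$ and $(a_p+\eta,u_p)$, with $2\eta_0\le\beta w_-$. Suppose the labels are $(1,0,0)$. The first gives $\sigma,\tau\ge0$ and $v\ge a_p$. The second then gives $\sigma<\eta$. It follows that $v=u-w+\beta w\ge a_p+\eta$, so the third gives $\tau<\eta$. Conversely, $\sigma,\tau\in[0,\eta)$ gives these labels.

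In both cases there is a fixed bounded set $\Gamma$ of positive area, in the positive quadrant, such that the labels reveal whether $p\in e+\eta\Gamma$ for some event $e$. We call this a *hit*. At most one event causes a hit.

**4. The estimator.** Draw $j$ uniformly from $\{0,\dots,N\}$ and $p$ uniformly from $\Pi$, and test $p$ with $\eta=\eta_02^{-j}$. For small $\eta_0$, every set $e+\eta\Gamma$ lies in $\Pi$.

If $p$ is uniform on $e+\eta\Gamma$, then $b_p-b=2^{-j}\xi$, where the law of $\xi$ depends on neither $j$ nor $e$. Decrease $\eta_0$ so that $|\xi|\le1/16$, and write $K_jg(t)=\mathbb Eg(t+2^{-j}\xi)$. For functions $F_j$ chosen below, let

$$Z=\frac{(N+1)|\Pi|}{\eta^2|\Gamma|}\,F_j(b_p-s)\,\mathbf 1\{\text{hit}\}.$$

Then

$$\mathbb EZ=\sum_e\sum_{j=0}^NK_jF_j(b-s),\qquad \mathbb EZ^2\le C(N+1)\sum_e\sum_{j=0}^N4^jK_j(F_j^2)(b-s).\tag{7}$$

Define $\psi_0=\psi$, $\psi_{i+1}=\psi_i-K_i\psi_i$, and

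$$F_j(t)=\sum_{m=0}^j2^{-m}\psi_{j-m}(2^mt).$$

Since $\sum_i2^{-i}/16=1/8$, both $\psi_i$ and $K_i(\psi_i^2)$ are supported in $[1/4,4]$. The operators $K_i$ commute with each other and with differentiation, and

$$\|g-K_ig\|_\infty\le\min\big(2\|g\|_\infty,\ 2^{-i}\|g'\|_\infty\big).$$

For $i\ge3$, apply the second bound to the three factors with the largest indices in $\psi_i=\prod_{i'<i}(\mathrm{Id}-K_{i'})\psi$, and the first bound to the others. This gives $\|\psi_i\|_\infty\le8\cdot4^{-i}\|\psi'''\|_\infty$. Hence $\|\psi_i\|_\infty\le C4^{-i}$ for all $i$.

**5. Bias and variance.** We have $K_j[g(2^m\cdot)](t)=(K_{j-m}g)(2^mt)$ and $K_i\psi_i=\psi_i-\psi_{i+1}$. Therefore

$$\sum_{j=0}^NK_jF_j(t)=\rho_N(t)-\sum_{m=0}^N2^{-m}\psi_{N-m+1}(2^mt).$$

The last sum has absolute value at most $C2^{-N}$. So $Z$ estimates $\sum_e(b-s)_+$ with bias at most $C2^{-N}$.

At any $t$, at most five values of $m$ satisfy $2^mt\in[1/4,4]$. Cauchy–Schwarz then gives

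$$\sum_{j=0}^N4^jK_j(F_j^2)(t)\le C\sum_{m\ge0}\mathbf 1\{2^mt\in[1/4,4]\}\sum_{j\ge m}4^{j-m}16^{-(j-m)}\le C.$$

By (7), $\mathbb EZ^2\le C(N+1)$. The same labels estimate $\sum_e(a-s)_+$, with $a_p-a$ in place of $b_p-b$. Taking $N=\lceil\log_2n\rceil$ in (6) gives error at most $C\sqrt{\log n/n}$. ∎

### A.4 Lower Bounds in Theorems 3 and 4

We use the two-point method with Pinsker's inequality (Tsybakov, 2009, Chapter 2). If the laws of the observed data under $P_1$ and $P_0$ have Kullback–Leibler divergence $\mathrm{KL}\le1/2$, then every estimator has expected error at least $|\theta(P_1)-\theta(P_0)|/4$ under one of them.

**1. An information bound for adaptive methods.** Let $D=(0,s)\cap(0,1)$, and reveal $s$ to the estimator. We take laws $P_0,P_1$ of $(E,s)$ with the same marginal $\pi$ for $E$. For a set $S$ of recordings, let $m_S$ and $m_S+g_S$ be the densities of $P_0(E\in S,\,s\in\cdot)$ and $P_1(E\in S,\,s\in\cdot)$. Put

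$$I(S)=\int g_S^2/m_S.$$

By Cauchy–Schwarz, $I$ is subadditive over disjoint unions.

The seed, queries and labels have the same joint law under $P_0$ and $P_1$. Given them, the pairs $(E_i,s_i)$ are independent, and $E_i$ is conditioned to lie in the set $S_i$ of recordings consistent with its labels. Bounding each conditional divergence by the chi-square divergence gives $\mathrm{KL}\le\sum_i\mathbb E[I(S_i)/\pi(S_i)]$.

With the seed and the other recordings fixed, the queries to recording $i$ form a decision tree. Its leaves form a partition $\mathcal T_i$ of the possible recordings. Averaging over $E_i$ gives

$$\mathrm{KL}\le\sum_{i=1}^n\mathbb E\sum_{S\in\mathcal T_i}I(S).\tag{8}$$

The law of $\mathcal T_i$ depends only on $\pi$ and the labeling method. A query covering less than $w_-$ of the recording always has label $0$, and a path in the tree contains at most $k/w_-$ other queries. So there are at most $C$ nonempty leaves.

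**2. The perturbation.** Fix a closed rectangle $\Omega$ of positive area in the $(u,w)$-plane, consisting of admissible events with $b<1$. We view its points as one-event recordings, and $\pi$ will have constant positive density on it.

By (1), each leaf meets $\Omega$, up to a null set, in at most $C$ disjoint convex polygons. On each side of such a polygon, one of $u,v,w$ is constant. In the coordinates $(b,w)$, which preserve area, the sides have slopes $1/\beta$, $1$ or $0$. In particular, no side is vertical.

Fix smooth functions $\chi:\Omega\to[0,1]$ and $\varphi$, with $\varphi$ supported in $[-1,1]$ and $\varphi(0)=1$. For small $h,\delta>0$, obtain $P_1$ from $P_0$ by adding

$$\delta\,\chi(e)\,h^{-1}\varphi''\big((s-b)/h\big)$$

to the conditional density of $s$ given $E=e\in\Omega$. This addition integrates to zero, and on its support the loss is $a+|s-b|$. Since $\int|t|\varphi''(t)\,dt=2$,

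$$\theta(P_1)-\theta(P_0)=2\delta h\int_\Omega\chi\,d\pi.\tag{9}$$

For one of the polygons $Q$, let $A(b)=\int\mathbf 1_Q\,\chi\,dw$. This function is continuous on $\mathbb R$ because $Q$ has no vertical side. Its distributional second derivative consists of a bounded density and at most six bounded atoms, located at the $b$-coordinates of the vertices. The density is zero when $\chi=1$.

Integrating by parts twice shows that $g_Q(s)$ is a constant multiple of $\delta h\int\varphi((s-b)/h)\,A''(db)$. Thus $g_Q$ vanishes outside $[0,1]$ and

$$|g_Q|\le C\delta\,\big(h\,\mathbf 1_{N_Q}+h^2\big).\tag{10}$$

Here $N_Q$ is the $h$-neighborhood of the $b$-coordinates of the vertices, so $|N_Q|\le12h$. The term $h^2$ is absent when $\chi=1$.

**3. The bound $\sqrt{\log n/n}$, for every $k$ and $\gamma$.** Let $\pi$ be uniform on $\Omega$ and let $\chi=1$. Under $P_0$, let $s-b$ be independent of $e$, with density

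$$p_h(t)=\frac1{4h}\Big(1+\frac{|t|}h\Big)^{-3/2}.$$

For $\delta\le c$, the law $P_1$ is a probability distribution and $|g_Q|\le C\delta m_Q$. Put $H=\max A$. Since $m_Q$ is a constant multiple of $p_h*A$, we have $m_Q\le CH$. Integrating over $N_Q$ gives $I(Q)\le C\delta^2hH$.

Now suppose $H\ge h$. The function $A$ is piecewise linear and concave on its support, and its nonzero slopes have absolute values in $[c,C]$. Its support therefore has length at least $4r$, where $r$ is a small constant times $H$. Also, $A\ge cH$ at points of the support that are at least $r$ from both ends.

For each $s\in N_Q$, there is an interval of such points of length $r$, all within $2r+h$ of $s$. Hence

$$m_Q(s)\ge cH\,r\,p_h(2r+h)\ge c\sqrt{hH}.$$

With (10), this gives $I(Q)\le C\delta^2h^2\sqrt{h/H}$. Combining the two cases,

$$I(Q)\le C\delta^2h^2\min\big(H/h,\ \sqrt{h/H}\big).$$

The sum of this minimum over all $h\in\{2^{-j}:j\in\mathbb Z\}$ is at most $C$, whatever $H$ is. The law of the polygons in (8) does not depend on $h$ or $\delta$. There are at least $c\log n$ such values of $h$ in $[n^{-1/4},n^{-1/8}]$, so for one of them

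$$\mathrm{KL}\le Cn\delta^2h^2/\log n.$$

Choose $\delta h=c\sqrt{\log n/n}$ with $c$ small. For large $n$ this value of $\delta$ is admissible and $\mathrm{KL}\le1/2$. Now (9) proves the bound.

**4. A criterion for the bound $n^{-1/3}$.** Let $\chi$ be nonzero with support in the interior of $\Omega$. Suppose $\pi$ can be chosen so that

$$\pi(S)\ge c\quad\text{for every leaf $S$ that meets $\operatorname{supp}\chi$ in positive area.}\tag{11}$$

Under $P_0$, draw $s$ uniformly from $[0,1]$. If $E=e\in\Omega$, replace it with probability $1/2$ by a uniform point of $[b-h,b+h]$. Then $P_1$ is a probability distribution for a small constant $\delta$, and $m_S\ge\pi(S)/2$ on $[0,1]$.

By (10), the leaves in (11) have $I(S)\le Ch^3$. All other leaves have $I(S)=0$. Thus (8) gives $\mathrm{KL}\le Cnh^3$. Taking $h=cn^{-1/3}$ in (9) proves the bound $cn^{-1/3}$.

**5. The criterion holds for one pass and $\gamma\ge1/2$.** Let $\pi$ give mass $1/2$ to the empty recording and spread the rest uniformly over $\Omega$. A leaf without positive labels contains the empty recording, so it satisfies (11).

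Consider a leaf that has a positive query $q=(x,y)$ and meets $\operatorname{supp}\chi$ in positive area. An event detected by $q$ is detected by no query disjoint from $q$, unless $\gamma=1/2$ and its midpoint is an endpoint of $q$. These exceptions form a null set. So all other labels of the leaf are $0$, and within $\Omega$ the leaf agrees almost everywhere with the set of events detected by $q$.

In terms of the midpoint $\mu$ and length $d$, this set is

$$\gamma d\le y-x,\qquad x+(\gamma-\tfrac12)d\le\mu\le y-(\gamma-\tfrac12)d.$$

When the first inequality holds, the interval for $\mu$ has length at least $(1-\gamma)d$, and it does not shrink as $d$ decreases. The set therefore contains a square of fixed size in the $(\mu,d)$-plane with a corner in $\operatorname{supp}\chi$. A small enough square of this kind lies in $\Omega$, which proves (11). ∎

### A.5 Proof of Theorem 5

Let $\gamma\le1/2$, and list the events from left to right as $e_1,e_2,\dots$. We construct a one-pass design that does not depend on $F$ and gives (2) for all recordings. Steps 1 and 2 of Appendix A.3 then give the upper bound.

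**1. Isolating the next event.** Call a time $r$ a *starting point for $i$* if the events before $e_i$ have $v<r$ and all remaining events have $a\ge r$. For $\ell\ge w_-/2$, put $x_j=y-j\ell$. If $r$ is a starting point for $i$, then

$$\sum_{j\ge1}\big(1-L(r,x_j)\big)\,L\big(\max(r,x_j),\,x_{j-1}\big)=\mathbf 1\{e_i\text{ exists},\ u_i\le y,\ w_i\le\ell\}.\tag{12}$$

To see this, note that no query in (12) detects an event before $e_i$, and that truncation at $r$ does not affect the remaining events. If $e_i$ does not exist, both sides are zero. Otherwise the first factor is $\mathbf 1\{x_j<u_i\}$.

When $x_j<u_i$, we also have $x_j<v_i$, because $\gamma\le1/2$. If $(x_j,x_{j-1})$ then detects a later event, it contains $(v_i,b_i)$ and detects $e_i$ as well. By (1), term $j$ equals $\mathbf 1\{x_j<u_i\le x_{j-1},\ w_i\le\ell\}$. Summing proves (12).

For bounded $y$ the sum has at most $C$ terms with nonempty queries. Each term uses disjoint queries inside $(r,y)$.

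**2. Passing from one event to the next.** Cover the admissible events by finitely many disjoint small rectangles $R=(\underline u,\bar u]\times(\underline w,\bar w]$ with $\underline w\ge w_-/2$. Since $u\le v$ and $b-v\ge w_-$, we can make them so small that each has a time $r_R\ge\bar u$ satisfying $v<r_R\le b$ for all admissible events in $R$.

Consider a sequence $R_1,\dots,R_m$ that contains the first $m$ events of some recording. There are at most $C$ such sequences, since $m\le1/d_-$. Put $r_0=0$ and $r_i=r_{R_i}$. These times are increasing.

Let $X_i$ be the alternating sum of the left side of (12) over the four corners of $R_i$, with $r=r_{i-1}$. If $r_{i-1}$ is a starting point for $i$, then $X_i=\mathbf 1\{e_i\in R_i\}$. Also, $e_i\in R_i$ makes $r_i$ a starting point for $i+1$. Induction gives

$$X_1\cdots X_m=\mathbf 1\{e_1\in R_1,\dots,e_m\in R_m\}.\tag{13}$$

The queries in $X_i$ lie in $(r_{i-1},r_i)$. Hence (13) expands into at most $C$ signed products of labels of pairwise disjoint queries. The same holds with $R_m$ replaced by $R_m\cap\{u\le y,\,w\le\ell\}$, for any $(y,\ell)\in R_m$.

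**3. The estimator.** Put $\Phi(u,w)=F(u+\beta w)-F(u-w)$, so that $\int_EF'=\sum_m\Phi(e_m)$. For $(u,w)\in R$,

$$\Phi(u,w)=\Phi(\bar u,\bar w)-\int_u^{\bar u}\partial_1\Phi(y,\bar w)\,dy-\int_w^{\bar w}\partial_2\Phi(\bar u,\ell)\,d\ell+\int_u^{\bar u}\!\!\int_w^{\bar w}\partial_1\partial_2\Phi\,d\ell\,dy.$$

Apply this to $e_m$, write the lower integration limits as the indicators $u_m\le y$ and $w_m\le\ell$, and use Step 2. Then $\int_EF'$ is a sum of at most $C$ terms

$$\int_RW(y,\ell)\,Y(y,\ell)\,dy\,d\ell.$$

Each $Y$ is a product of labels of disjoint queries that do not depend on $F$. Each $W$ is a known function with $\|W\|_{L^2(R)}\le C\|F''\|_2$. Terms with fewer than two integrals are put in this form by averaging over the unused variables.

Choose one term uniformly, choose $(y,\ell)$ uniformly in its rectangle, and make the queries in $Y$. Return $WY$ multiplied by $|R|$ and by the number of terms. This uses one pass and satisfies (2).

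**4. The lower bound.** For $\gamma=1/2$ it follows from Theorem 3. Suppose $\gamma d_+>3d_-$, and choose the rectangle $\Omega$ of Appendix A.4 inside $\{w>3d_-\}$. Call the intervals $(2jd_-,(2j+1)d_-)\subset[0,1]$ *grid events*. Let $\pi$ be the equal mixture of the uniform law on $\Omega$ and the uniform law on all unions of grid events.

Consider a leaf of a one-pass tree that meets $\Omega$. Each positive query covers more than $3d_-$ of the recording, so it contains a whole grid event. Choose one grid event in each positive query. The negative queries are disjoint from the positive ones, so the resulting recording has exactly the labels of the leaf.

The leaf therefore has mass at least $2^{-1-1/d_-}$. This is (11), and Step 4 of Appendix A.4 gives the lower bound $cn^{-1/3}$. ∎
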